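# Zero duality gap for generalized monotropic programming over networks of cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a possibly uncountable sum of closed convex functions of one real variable over a cone. The cone is assembled from a family $\Gamma$ of finite dimensional closed convex cones of nonnegative vectors, each containing a positive vector, by rescaling variables and adding inequalities between two variables. We determine the families for which all such problems have zero duality gap with respect to finitely supported prices. For nonnegative costs and a feasible point with positive coordinates, the condition is that the cones be closed under a common power mean of negative order. If finitely many costs may be unbounded below and the dual is feasible, exactly one further condition is needed: a common power mean of order greater than one. For nonnegative costs and no assumption beyond feasibility, the Fenchel dual never has a gap if and only if the cones are preserved by a ternary operation modelled on the Wheatstone bridge. This condition is strictly stronger than the first one, and it holds for a class of linear matrix inequalities.

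*Keywords:* Monotropic programming; Convex cones; Fenchel duality; Zero duality gap; Power means

## 1. Introduction

Monotropic programming, due to Rockafellar [1,2], concerns the minimization over a subspace of a finite sum of closed convex functions of one real variable. Its central theorem says that a feasible problem has no duality gap, without any constraint qualification. Burachik and Majeed [3] proposed the generalized monotropic programming (GMP) problem

$$\min \sum_{i\in I} f_i(x_i)\quad\text{subject to } x\in K, \tag{P}$$

in which $I$ is arbitrary and $K$ is a closed convex cone in a product of locally convex spaces. We keep the arbitrary index set and the conic constraint, and take each $x_i$ to be real. Zero duality gap means equality of the primal and dual values. Attainment of the dual value is not claimed.

The known extensions of Rockafellar's theorem mostly rest on conditions that involve the costs and the constraint together. Bertsekas [4] and Boţ and Csetnek [5] require a sum of $\epsilon$-subdifferentials to be closed. The paper [3] extends this condition to cones and treats infinite sums through a closed epigraph condition. Characterizations of this type were later obtained by Borwein, Burachik and Yao [6] for finite sums, and in [7,8] for infinite sums. Ghate [9] gives conditions under which duality for finite truncations survives in the limit, and Hantoute, Kruger and López [10] work under Slater's condition. Structural results, such as Tseng's [11], are finite dimensional. With infinitely many constraints, even linear programs can have a gap [12].

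We ask which cones make closedness and Slater conditions unnecessary. Let $\Gamma$ be a family of closed convex cones $R\subseteq\mathbb R^k_+$, with $k$ depending on $R$, each containing a vector with positive coordinates. A *$\Gamma$-network* is any system of constraints of the forms

$$(\gamma_1x_{i_1},\dots,\gamma_kx_{i_k})\in R,\qquad 0\le \gamma x_i\le \gamma' x_j,$$

with $R\in\Gamma$ and positive coefficients. We say that $\Gamma$ has *order* $p\neq0$ if all its members are closed under the coordinatewise operation $(x^p+y^p)^{1/p}$. Order $1$ is convexity. We prove three classifications, each valid for arbitrary $I$.

1. All problems over $\Gamma$-networks with nonnegative costs and a positive feasible point have zero gap if and only if $\Gamma$ has a negative order (Theorem 3.1).
2. Allow finitely many costs of arbitrary sign, and assume a positive feasible point and a feasible dual. Then zero gap always holds if and only if $\Gamma$ has both a negative order and an order greater than $1$ (Theorem 3.2).
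3. For nonnegative costs and no assumption beyond feasibility, the Fenchel dual always has zero gap if and only if $\Gamma$ is preserved by a ternary operation that we call a *bridge* (Theorem 3.3).

In the first two results there is no gap even for the Lagrangian dual that prices finitely many constraints at a time. Positivity of a feasible point is the usual convention in geometric programming [13]. It is not an interiority condition: every constraint may be active, and a cost may be finite at a single point. Whenever one of the three conditions fails, a countable network has a gap. Necessity concerns the family, so a particular network over such a family may still have no gap.

For example, consider constraints $t\le M_\rho(y)$, where $M_\rho$ is the power mean of a fixed order $\rho\le1$ in at least two variables. With nonnegative costs, feasible problems never have a Fenchel gap if $\rho<0$, and some do if $\rho\ge0$. The threshold is the geometric mean, that is, the Cobb–Douglas technology. The third result also covers arbitrary systems of matrix inequalities $\operatorname{diag}(x)\succeq\sum_j y_jQ_j$ with $Q_j\succeq0$ and $y\ge0$, again for feasible problems with nonnegative costs.

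Several ideas come from elsewhere. Describing a family of relations by the operations preserving it, through one universal system of constraints, is standard in constraint satisfaction [14,15]. Truncation by a mean of negative order resembles Ando's use [16] of the parallel sum of Anderson and Duffin [17]. The proof of Corollary 3.1 follows the $K$-functional argument of interpolation theory [18]. The key step here is Proposition 3.1, which shows that the curvature of an operation at a single point forces closure under a power mean.

Section 2 contains definitions and preliminary results. Section 3 introduces the dual problems, proves the three theorems, and ends with an example showing that a negative order does not imply a bridge. Section 4 gives our conclusions. A geometric lemma is proved in the Appendix.

## 2. Preliminaries

The space $\mathbb R^I$ has the product topology, and its dual is the space $\mathbb R^{(I)}$ of finitely supported vectors. The dual of a cone $K$ is $K^*=\{v:\langle v,x\rangle\ge0\ \forall x\in K\}$. We write $f^*$ for the conjugate of $f$ and $\delta_C$ for the indicator function of $C$. Operations on vectors act coordinatewise. A vector is *positive* if all its coordinates are positive, and $x$ is *between* $a$ and $b$ if $\min(a,b)\le x\le\max(a,b)$.

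**Definition 2.1.** *Costs* are proper closed convex functions $f_i:\mathbb R\to\mathbb R\cup\{+\infty\}$, $i\in I$. They are *admissible* if all but finitely many are nonnegative. In that case $f(x)=\sum_i f_i(x_i)$ is the limit of the finite partial sums. A point $x\in K$ is *feasible* for (P) if $f(x)<\infty$.

For $p\ne0$ put $x\oplus_p y=(x^p+y^p)^{1/p}$. For $p<0$ this extends continuously to $[0,\infty)\times[0,\infty]$, with $x\oplus_p\infty=x$ and with value $0$ if either argument is $0$.

**Definition 2.2.** A cone $R\subseteq\mathbb R^k_+$ *has order* $p\ne0$ if $x\oplus_py\in R$ for all $x,y\in R$. A family has order $p$ if every member does.

If $R$ is closed, convex and contains a positive vector, its positive vectors are dense in it. It then has order $p$ exactly when $\{x^p:x\in R\text{ positive}\}$ is convex. The cone $O=\{(u,w):0\le u\le w\}$ has every order.

Throughout, $\Gamma$ is a family of closed convex cones in finite dimensional nonnegative orthants, each containing a positive vector.

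**Definition 2.3.** A *network* on $I$ is a family of constraints $A_ex\in R_e$, $e\in E$. Here $R_e\subseteq\mathbb R_+^{k}$ is a closed convex cone and

$$A_ex=(\gamma_1x_{i_1},\dots,\gamma_kx_{i_k}),$$

where $k$, the indices $i_j\in I$ and the numbers $\gamma_j>0$ depend on $e$. Indices may be repeated. The constraints $(x_i,x_i)\in O$, that is, $x_i\ge0$, are always included. The network is a *$\Gamma$-network* if every $R_e$ belongs to $\Gamma\cup\{O\}$, and it is *countable* if $I$ and $E$ are.

The solution set of a network is a closed convex cone $K\subseteq\mathbb R^I_+$. It is closed under $\oplus_p$ whenever all $R_e$ have order $p$. We also use

$$K^\sharp=\Big\{\sum_{e\in E_0}A_e^T\lambda_e: E_0\subseteq E\text{ finite},\ \lambda_e\in R_e^*\Big\}\subseteq K^*,$$

and the set $\widehat K$ of all $b\in[0,\infty]^I$ such that each $A_eb$ lies in the closure of $R_e$ in $[0,\infty]^k$.

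**Remark 2.1.** Every closed convex cone $K\subseteq\mathbb R^I_+$ is the solution set of its *canonical network*. This consists of the constraints $x_F\in R_F$ for finite $F\subseteq I$, where $R_F$ is the closure of the projection of $K$ onto $\mathbb R^F$. For this network, $K^\sharp=K^*$ and $\widehat K$ is the closure of $K$ in $[0,\infty]^I$. If $K$ is closed under $\oplus_p$, all $R_F$ have order $p$.

**Lemma 2.1** ([19, Sections 7 and 12]). *If $\varphi:\mathbb R^n\to[-\infty,\infty]$ is convex and $\varphi(0)<\infty$, then $\varphi^{**}(0)=\lim_{r\downarrow0}\inf_{|w|<r}\varphi(w)$.*

For a nonnegative cost $g_i$ we put $g_i(\infty)=\lim_{t\to\infty}g_i(t)$. The extended function is lower semicontinuous on $(-\infty,\infty]$. By convexity, it is nonincreasing if $g_i(\infty)<\infty$.

**Lemma 2.2.** *Let $g_i$ be nonnegative costs, and let $a\in\mathbb R_+^I$ and $b\in[0,\infty]^I$ satisfy $\sum_i g_i(a_i)<\infty$ and $\sum_i g_i(b_i)<\infty$. If a net $x^\nu\in\mathbb R^I$ lies between $a$ and $b$ and converges pointwise to $b$, then $\sum_i g_i(x_i^\nu)\to\sum_i g_i(b_i)$.*

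**Proof.** On the interval with endpoints $a_i$ and $b_i$, the function $g_i$ is continuous and at most $g_i(a_i)+g_i(b_i)$. These bounds are summable, so the series converges uniformly on the product of the intervals. $\square$

**Lemma 2.3.** *Suppose that all cones of a network have order $-s<0$. Let $a\in K$ and $b\in\widehat K$. Then $a\oplus_{-s}b\in K$. For $0<\epsilon<1$, the point*

$$x^\epsilon=\big(\epsilon a^{-s}+(1-\epsilon)b^{-s}\big)^{-1/s} \tag{1}$$

*belongs to $K$ and lies between $a$ and $b$. If $a_i>0$ or $b_i=0$, then $x_i^\epsilon\to b_i$ as $\epsilon\downarrow0$.*

**Proof.** Choose $y^n\in R_e$ converging to $A_eb$. Then $A_e(a\oplus_{-s}b)=\lim_n (A_ea)\oplus_{-s}y^n\in R_e$. Applying this to $\epsilon^{-1/s}a$ and $(1-\epsilon)^{-1/s}b$ gives $x^\epsilon\in K$. The remaining claims follow from (1). $\square$

## 3. Duality results for networks of cones

### 3.1. Primal and dual problems

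Let the costs be admissible and let (P) be feasible. For $v\in\mathbb R^{(I)}$ write $f^*(v)=\sum_i f_i^*(v_i)$. This sum is well defined in $\mathbb R\cup\{+\infty\}$, because all but finitely many terms equal $-\inf f_i$ and these numbers are summable. The Fenchel dual considered in [3], with prices in the topological dual $\mathbb R^{(I)}$, is

$$\sup\,-f^*(v)\quad\text{subject to }v\in K^*. \tag{D}$$

Pricing finitely many constraints of the network gives the Lagrangian dual

$$\sup\,-f^*(v)\quad\text{subject to }v\in K^\sharp. \tag{L}$$

A dual problem is *feasible* if its value exceeds $-\infty$. Both are feasible for nonnegative costs, as $v=0$ shows. The Fenchel–Young inequality gives

$$\operatorname{val}(L)\le\operatorname{val}(D)\le\operatorname{val}(P).$$

It also gives the following bound. If $v\in K^*$ is supported in a finite set $F$, and $\inf f_i=0$ for all $i\notin F$, then

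$$-f^*(v)\le\sum_{i\in F}f_i(z_i)\qquad\text{for every }z\in K. \tag{2}$$

Limits in $\nu$ are taken along an ultrafilter containing the tails of the directed set, so every net in $[-\infty,\infty]$ converges.

**Lemma 3.1.** *Let (P) be feasible, let the costs be nonnegative outside a finite set $F_0$, and let $\beta>\operatorname{val}(L)$ be real. There are nets $x^\nu\in\mathbb R^I$ and $y_e^\nu\in R_e$ such that:*

1. *$A_ex^\nu-y_e^\nu\to0$ for every $e\in E$;*
2. *for every finite $F\supseteq F_0$, eventually $\sum_{i\in F}f_i(x_i^\nu)\le\beta$.*

*In particular, $b=\lim x^\nu$ belongs to $\widehat K$. If all costs are nonnegative, then $\sum_i f_i(b_i)\le\beta$.*

**Proof.** Take a finite $E_0\subseteq E$ and a finite $F\supseteq F_0$ containing the variables of these constraints. The function

$$\varphi(w)=\inf\Big\{\sum_{i\in F}f_i(x_i):x\in\mathbb R^F,\ A_ex+w_e\in R_e\ \ \forall e\in E_0\Big\}$$

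is convex, and $\varphi(0)<\infty$. If all $\lambda_e\in R_e^*$, then $\varphi^*(-\lambda)=\sum_{i\in F}f_i^*(v_i)$ with $v=\sum_eA_e^T\lambda_e$. Otherwise $\varphi^*(-\lambda)=+\infty$. Since $-f_i^*(0)\ge0$ outside $F$, we obtain $\varphi^{**}(0)\le\operatorname{val}(L)<\beta$.

By Lemma 2.1, for each $n$ there are $x\in\mathbb R^F$ and $y_e\in R_e$ with $|A_ex-y_e|<1/n$ for $e\in E_0$ and $\sum_{i\in F}f_i(x_i)<\beta$. Extend these by zeros and direct the triples $\nu=(F,E_0,n)$ in the natural way. This proves the two numbered claims. The first gives $b\in\widehat K$, and the last assertion follows by lower semicontinuity. $\square$

### 3.2. Problems with a positive feasible pointLet $\mathcal Q$ be the set of nondecreasing functions $\psi:(0,\infty)\to[0,\infty)$ for which $\psi(t)/t$ is nonincreasing. Each is continuous, and is either positive or identically zero. Define

$$\Psi=\{\psi\in\mathcal Q:\ a\,\psi(b/a)\in R\text{ for all }R\in\Gamma\text{ and all positive }a,b\in R\}.$$

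The nonnegative constants and the nonnegative multiples of the identity belong to $\Psi$. The set $\Psi$ is also stable under $\psi\mapsto c\,\psi(\lambda\,\cdot)$ for $c,\lambda>0$.

**Proposition 3.1.** *Let $\psi\in\Psi$ be positive.*

1. *If $\Gamma$ has no negative order, then $u\mapsto\log\psi(e^u)$ is convex.*
2. *If $\Gamma$ has no order greater than $1$, then $\psi$ is concave.*

**Proof.** Let $\eta$ be a smooth probability density with compact support in $(0,\infty)$. The function $t\mapsto\int\psi(\lambda t)\eta(\lambda)\,d\lambda$ is smooth. It belongs to $\Psi$ because the members of $\Gamma$ are closed and convex, and it tends to $\psi$ as the support of $\eta$ shrinks to $1$. Both conclusions pass to such limits, so we may assume that $\psi$ is smooth.

Put $h(u)=\log\psi(e^u)$, so that $0\le h'\le1$. Suppose that $h''(u_0)\ne0$. Then $u_0$ is not an extremum of $h'$, and hence $\theta=h'(u_0)\in(0,1)$. We claim that $\Gamma$ has order

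$$p=\frac{h''(u_0)}{\theta(1-\theta)}. \tag{3}$$

After rescaling $\psi$ and its argument, we may assume that $u_0=0$ and $\psi(1)=1$. The function $g(r)=\psi(r^{1/p})^p$ then satisfies

$$g(1)=1,\qquad g'(1)=\theta,\qquad g''(1)=\theta^2-\theta+h''(0)/p=0. \tag{4}$$

Fix $R\in\Gamma$ and positive $a,b\in R$, and let

$$S=\{x^p:x\in R\text{ is between }a\text{ and }b\}.$$

This is a compact set of positive vectors. Any two of its points are joined in $S$ by a smooth path, namely the image of a segment.

Let $w=x^p$ and $w'=(x')^p$ belong to $S$. The point $x\,\psi(x'/x)$ belongs to $R$. It lies between $x$ and $x'$, since $\psi(t)$ lies between $1$ and $t$. Hence $w\,g(w'/w)\in S$. By (4), Taylor's formula and compactness,

$$\operatorname{dist}\big((1-\theta)w+\theta w',S\big)\le C|w-w'|^3,$$

with $C$ independent of $w,w'\in S$. Lemma A.1 shows that $S$ is convex. Thus $((a^p+b^p)/2)^{1/p}\in R$, and so $a\oplus_pb\in R$. Positive vectors are dense in $R$, which proves the claim.

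If $h$ is not convex, then $h''<0$ somewhere and (3) gives a negative order. Moreover, with $t=e^u$,

$$t^2\psi''(t)/\psi(t)=h''(u)-h'(u)(1-h'(u)).$$

If $\psi$ is not concave, this quantity is positive somewhere, and (3) gives an order greater than $1$. $\square$

We next realize $\Psi$ as the solution set of a countable network.

**Lemma 3.2.** *There are a countable set $T\subseteq(0,\infty)$ containing the positive rationals, and a countable $\Gamma$-network $\mathcal N$ on $T$, whose solutions are exactly the restrictions to $T$ of the members of $\Psi$. It includes the constraint $x_2/2\le x_1$.*

**Proof.** Under locally uniform convergence, $\mathcal Q$ is second countable. Each condition $a\,\psi(b/a)\in R$ defines a closed subset of $\mathcal Q$. By Lindelöf's theorem, countably many of these conditions already define $\Psi$.

Let $T$ consist of the positive rationals and the ratios $b_j/a_j$ occurring in those conditions. Write each of them as the constraint

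$$(a_1x_{b_1/a_1},\dots,a_kx_{b_k/a_k})\in R.$$

Add $0\le x_\sigma\le x_\tau$ and $0\le x_\tau/\tau\le x_\sigma/\sigma$ for all $\sigma<\tau$ in $T$. Since $T$ is dense, the added constraints say exactly that $x$ extends to a member of $\mathcal Q$. The other constraints then say that this extension belongs to $\Psi$. $\square$

**Theorem 3.1.** *The following statements are equivalent.*

(a) *$\Gamma$ has a negative order.*

(b) *For every $\Gamma$-network and all nonnegative costs such that (P) has a positive feasible point, $\operatorname{val}(P)=\operatorname{val}(D)=\operatorname{val}(L)$.*

(c) *For every countable $\Gamma$-network and all such costs, $\operatorname{val}(P)=\operatorname{val}(D)$.*

**Proof.** Assume (a). Let $a$ be a positive feasible point and let $\beta>\operatorname{val}(L)$. Lemma 3.1 gives $b\in\widehat K$ with $\sum_i f_i(b_i)\le\beta$. By Lemmas 2.3 and 2.2, the points (1) belong to $K$ and satisfy $f(x^\epsilon)\to\sum_i f_i(b_i)$. Hence $\operatorname{val}(P)\le\beta$, which proves (b). Clearly (b) implies (c).

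Suppose that (a) fails. By Proposition 3.1(1),

$$\psi(2)\le\psi(1)^{1-1/n}\,\psi(2^n)^{1/n}\qquad(\psi\in\Psi,\ n\ge2). \tag{5}$$

For each $n\ge2$ take a separate copy of $\mathcal N$, with variables $x^{(n)}_\tau$. Add two variables $t,y$ and the constraints

$$t\le x_2^{(n)},\qquad x_{2^n}^{(n)}\le y\qquad(n\ge2).$$

Give $t$ the cost $\max(2-t,0)$, give each $x_1^{(n)}$ the cost $\delta_{(-\infty,1]}$, and give all other variables zero cost.

The constant vector $1$ is feasible and has cost $1$. At every feasible point, (5) gives $t\le y^{1/n}$ for all $n$, and so $t\le1$. Therefore $\operatorname{val}(P)=1$.

For $N\ge2$, define a point of $K$ by $t=2$, $y=2^N$, and

$$x_\tau^{(n)}=\tau\quad(n\le N),\qquad x_\tau^{(n)}=2\quad(n>N).$$

Any given finite set of costs vanishes at this point when $N$ is large. By (2), $\operatorname{val}(D)=0$, so (c) fails. $\square$

If some costs are unbounded below, several variables can tend to infinity while their contributions to the objective cancel. The truncation (1) does not respect this cancellation. A mean of order greater than $1$ restores it, because

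$$\lim_{L\to\infty}\big(w\oplus_p(Lt)-Lt\big)=0\qquad(p>1,\ w\ge0,\ t>0). \tag{6}$$

**Theorem 3.2.** *The following statements are equivalent.*

(a) *$\Gamma$ has a negative order and an order greater than $1$.*

(b) *For every $\Gamma$-network and all admissible costs such that (P) has a positive feasible point, $\operatorname{val}(P)=\operatorname{val}(L)$ if (L) is feasible, and $\operatorname{val}(P)=\operatorname{val}(D)$ if (D) is feasible.*

(c) *For every countable $\Gamma$-network and all admissible costs such that (P) has a positive feasible point and (L) is feasible, $\operatorname{val}(P)=\operatorname{val}(D)$.*

**Proof.** Assume that $\Gamma$ has orders $-s<0$ and $p>1$. We prove the assertion about (L) for every network whose cones have these orders. The assertion about (D) then follows from Remark 2.1.

Let $a$ be a positive feasible point. Choose $v=\sum_{e\in E_0}A_e^T\lambda_e\in K^\sharp$ with $f^*(v)<\infty$. Let $F_0$ be a finite set containing the variables of $E_0$ and the indices of all costs that are not nonnegative. Adding constants to finitely many costs shifts all values equally, so we may assume that

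$$f_i(t)=v_it+g_i(t),\qquad g_i\ge0\quad(i\in I).$$

Write $C=\prod_{e\in E_0}R_e$, $A=(A_e)_{e\in E_0}$ and $\lambda=(\lambda_e)_{e\in E_0}\in C^*$.

Let $\beta>\operatorname{val}(L)$. Take $x^\nu$, $b$ and $y^\nu=(y_e^\nu)_{e\in E_0}$ from Lemma 3.1. Since $\langle v,x^\nu\rangle-\langle\lambda,y^\nu\rangle\to0$, we have

$$\lim\langle\lambda,y^\nu\rangle+\sum_i g_i(b_i)\le\beta. \tag{7}$$

Both terms on the left are nonnegative, and hence finite.

*Step 1: rates of growth.* Let $H=\{i\in F_0:b_i=\infty\}$. Partition $H$ into classes $H_1,\dots,H_r$ so that $x_i^\nu/x_j^\nu$ has a finite positive limit within a class, and tends to $\infty$ when $i$ is in an earlier class than $j$. Choose $i_l\in H_l$ and put

$$\rho_l^\nu=x_{i_l}^\nu,\qquad d^l=\lim x^\nu/\rho_l^\nu.$$

Then $d^l\in\widehat K$. It equals $\infty$ on earlier classes and is finite and positive on $H_l$. It vanishes on later classes and at every $i\in I$ with $b_i<\infty$.

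*Step 2: splitting the price.* Each coordinate of $C$ corresponds to a variable in $F_0$. Write $\lambda=\lambda^1+\dots+\lambda^r+\lambda^0$, where $\lambda^l$ is supported on the coordinates corresponding to $H_l$, and $\lambda^0$ on the remaining ones.

For $w\in C$ and $L>0$, the argument of Lemma 2.3 gives $w\oplus_{-s}(LAd^l)\in C$. As $L\to\infty$, this tends to $w$ on the coordinates corresponding to $H_1\cup\dots\cup H_l$, and it is zero elsewhere. Pairing the limit with $\lambda$ yields

$$\lambda^1+\dots+\lambda^l\in C^*\qquad(1\le l\le r). \tag{8}$$

In particular, $\langle\lambda^0,y^\nu\rangle\le\langle\lambda,y^\nu\rangle$, and (7) implies

$$\sum_{i\in F_0\setminus H}v_ib_i+\sum_i g_i(b_i)\le\beta. \tag{9}$$

Put $\mu^l=\lambda-\lambda^1-\dots-\lambda^{l-1}$. We show by induction that $\mu^l\in C^*$ and

$$\sum_{i\in H_l}v_id_i^l=0\qquad(1\le l\le r). \tag{10}$$

We have $\mu^1=\lambda\in C^*$. If $\mu^l\in C^*$, then (8) gives

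$$0\le\langle\mu^l,y^\nu\rangle\le\langle\lambda,y^\nu\rangle.$$

The right-hand side has a finite limit, so dividing by $\rho_l^\nu$ gives (10). Next, for $w\in C$, pair $\mu^l$ with $w\oplus_p(Ly^\nu/\rho_l^\nu)\in C$ and pass to the limit in $\nu$. The result is

$$\langle\lambda^l,w\oplus_p(LAd^l)\rangle+\langle\mu^{l+1},w\rangle\ge0,$$

where the first pairing involves only the coordinates corresponding to $H_l$. By (6) and (10), that pairing tends to zero as $L\to\infty$. Hence $\mu^{l+1}\in C^*$.

*Step 3: construction of a feasible point.* Fix $\delta>0$. By (9) and Lemmas 2.2 and 2.3, there is $x\in K$ with

$$\sum_{i\in F_0\setminus H}v_ix_i+\sum_i g_i(x_i)\le\beta+\delta. \tag{11}$$

For $l=r,r-1,\dots,1$ in turn, replace $x$ by

$$x\oplus_p\Big(L\big((Na)\oplus_{-s}d^l\big)\Big)\in K.$$

As $N\to\infty$, the restriction of this point to $H_l$ tends to that of $x\oplus_p(Ld^l)$. By (6) and (10), we can choose first $L$ and then $N$ so that the new point satisfies $|\sum_{i\in H_l}v_ix_i|<\delta$.

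The replacement changes no coordinate at which $d^l$ vanishes. It therefore leaves unchanged the classes already treated and every coordinate with $b_i<\infty$. The other coordinates can only increase, and their functions $g_i$ are nonincreasing because $g_i(\infty)<\infty$. Thus (11) is preserved. The final point satisfies $f(x)\le\beta+(r+1)\delta$. This proves (b).

Clearly (b) implies (c). By Theorem 3.1, (c) implies that $\Gamma$ has a negative order. It remains to produce a gap when $\Gamma$ has no order greater than $1$.

On the network $\mathcal N$, take the admissible objective

$$f(x)=2x_1-x_2+\sum_{\tau\in T}\delta_{[1,\infty)}(x_\tau).$$

The constant vector $1$ is feasible with cost $1$. By Proposition 3.1(2), every feasible point is the restriction of a concave function $\psi\ge1$. Hence $2\psi(1)-\psi(2)\ge\psi(0+)\ge1$, and $\operatorname{val}(P)=1$.

The functional $x\mapsto2x_1-x_2$ belongs to $K^\sharp$ and has dual objective value $0$, so (L) is feasible. Given a finite $F\subseteq T$ containing $1$ and $2$, the solution $z_\tau=N\tau$ satisfies $\sum_{\tau\in F}f_\tau(z_\tau)=0$ for large $N$. By (2), $\operatorname{val}(D)=0$, and (c) fails. $\square$

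**Remark 3.1.** By Remark 2.1, the positive results apply to a single closed convex cone $K\subseteq\mathbb R^I_+$. For example, if $K$ is closed under $\oplus_{-s}$ for some $s>0$, then $\operatorname{val}(P)=\operatorname{val}(D)$ for all nonnegative costs admitting a positive feasible point.

**Remark 3.2.** The following networks use only the cone $O$.

1. Dual attainment can fail. Take $x_0\le x_n$ for $n\ge1$, with $f_0(t)=\max(2-t,0)$ and $f_n=\delta_{(-\infty,1+1/n]}$. The common value is $1$, but (2), applied to constant vectors, shows that no price attains it.
2. Dual feasibility is needed in Theorem 3.2. Take $x_n=x_0$ for $n\ge1$, with $f_0(t)=-t$ and $f_n(t)=2^{-n}|t|$. Then $\operatorname{val}(P)=0$ and $\operatorname{val}(D)=-\infty$.
3. Positivity is needed for (L). Take $nx\le y$ for $n\ge1$, with the single cost $\max(1-x,0)$. Then $\operatorname{val}(P)=1$ and $\operatorname{val}(L)=0$.

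### 3.3. Duality without a constraint qualification

By Remark 3.2(3), a theorem that assumes only feasibility must concern (D). The truncation (1) cannot move a zero coordinate of $a$, so a third argument is needed.

**Definition 3.1.** A *bridge* is a function $m:\mathbb R_+^3\to\mathbb R_+$ that is nondecreasing in each argument, is positively homogeneous of degree one, and satisfies

$$m(a,a,c)=a\quad(a,c\ge0),\qquad \sup_{b\ge0}m(1,b,1)<\infty,\qquad m(0,1,1)>0.$$

It *preserves* $\Gamma$ if $m(x,y,z)\in R$ whenever $x,y,z\in R\in\Gamma$.

By monotonicity and homogeneity, $m(a,b,c)$ lies between $a$ and $b$, and

$$m(0,1,1)\min(b,c)\le m(a,b,c)\le C_m\max(a,c),\qquad C_m=\sup_bm(1,b,1). \tag{12}$$

A bridge preserving $\Gamma$ also preserves the solution set of every $\Gamma$-network.

**Theorem 3.3.** *The following statements are equivalent.*

(a) *Some bridge preserves $\Gamma$.*

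(b) *For every $\Gamma$-network and all nonnegative costs such that (P) is feasible, $\operatorname{val}(P)=\operatorname{val}(D)$.*

(c) *Statement (b) holds for countable $\Gamma$-networks.*

**Proof.** Let the bridge $m$ preserve $\Gamma$. For $L>0$, the function $\psi(t)=m(1,t,L)$ belongs to $\Psi$, is bounded, and satisfies $\psi(1)=1$. By (12), $\psi(L)>1$ when $L$ is large. Then $\log\psi(e^u)$ is nonconstant and bounded above on $\mathbb R$, so it is not convex. Proposition 3.1 shows that $\Gamma$ has an order $-s<0$.

Let $a$ be feasible and let $\beta>\operatorname{val}(D)$. Lemma 3.1, applied to the canonical network of $K$, gives $b\in[0,\infty]^I$ with $\sum_i f_i(b_i)\le\beta$ and a net $z^\nu\in K$ converging to $b$.

Fix a finite set $F$. Choose $c\in K$ that is positive at every $i\in F$ with $b_i>0$; a suitable $z^\nu$ will do. By (12), the points $m(a,z^\nu,c)\in K$ are bounded in each coordinate. They therefore have a cluster point $a'\in K$. It lies between $a$ and $b$, and (12) shows that $a_i'>0$ for every $i\in F$ with $b_i>0$.

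Lemma 2.3, applied to $a'$ and $b$, now gives points of $K$ between $a$ and $b$ that converge to $b$ on $F$. Since $F$ was arbitrary, a net of such points converges to $b$ on $I$. Lemma 2.2 gives $\operatorname{val}(P)\le\beta$. This proves (b), and (b) implies (c).

Suppose that (a) fails. Consider the network with a variable $x_\tau$ for each $\tau=(\tau_1,\tau_2,\tau_3)\in\mathbb R_+^3$ and the following constraints:

- $0\le\gamma x_\sigma\le x_\tau$ whenever $\gamma>0$ and $\gamma\sigma\le\tau$;
- $(x_{(a_j,b_j,c_j)})_{j\le k}\in R$ whenever $a,b,c\in R\in\Gamma$.

Its solutions are the nonnegative, nondecreasing, positively homogeneous functions preserving $\Gamma$. In particular, the three coordinate functions are solutions.

Let $J_\tau$ be the closed interval with endpoints $\tau_1$ and $\tau_2$. For $n\ge1$, the conditions

$$x_\tau\in J_\tau\ \ \forall\tau,\qquad x_{(1,b,1)}\le n\ \ \forall b,\qquad x_{(0,1,1)}\ge1/n \tag{13}$$

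define a product of nonempty compact intervals. A solution in this product would be a bridge, so there is none. By compactness, some finite subnetwork $\mathcal N_n$, which we take to contain the variable $x_{(0,1,1)}$, has no solution satisfying (13) on its own variables.

Take disjoint copies of the networks $\mathcal N_n$, with variables $x_\tau^{(n)}$. Add variables $t,y$ and the constraints

$$t\le x^{(n)}_{(0,1,1)},\qquad x^{(n)}_{(1,b,1)}\le y$$

for all variables of these forms. Give $t$ the cost $\max(1-t,0)$, give $x_\tau^{(n)}$ the cost $\delta_{J_\tau}$, and give $y$ zero cost.

The point $x_\tau^{(n)}=\tau_1$, $t=0$, $y=1$ is feasible. A feasible point with $t>0$ would satisfy (13) in the $n$th copy for $n\ge\max(y,1/t)$, which is impossible. Thus $\operatorname{val}(P)=1$.

For any $N$, set $x_\tau^{(n)}=\tau_2$ for $n\le N$ and $x_\tau^{(n)}=\tau_3$ for $n>N$. With $t=1$ and $y$ sufficiently large, this is a point of $K$. Any given finite set of costs vanishes there when $N$ is large. By (2), $\operatorname{val}(D)=0$, so (c) fails. $\square$

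For $1<q<\infty$ and a real $k\times n$ matrix $B$, let

$$W_q(B)=\Big\{(x,y)\in\mathbb R_+^n\times\mathbb R_+^k:\ \sum_jy_j|(Bu)_j|^q\le\sum_ix_i|u_i|^q\ \ \forall u\in\mathbb R^n\Big\}.$$

For $q=2$ this is the matrix inequality $\operatorname{diag}(x)\succeq B^T\operatorname{diag}(y)B$. Repeating variables gives every constraint $\operatorname{diag}(x)\succeq\sum_jy_jQ_j$ with $Q_j\succeq0$ and $y\ge0$.

**Corollary 3.1.** *Fix $q\in(1,\infty)$ and let $\Gamma$ consist of all cones $W_q(B)$. Every feasible problem with nonnegative costs over a $\Gamma$-network satisfies $\operatorname{val}(P)=\operatorname{val}(D)$.*

**Proof.** Define

$$m_q(a,b,c)=\inf_{w\in\mathbb R}\Big\{\frac a2|1-w|^q+\frac b2|1+w|^q+c|w|^q\Big\}.$$

This function is nondecreasing and positively homogeneous. Convexity of $|\cdot|^q$ gives $m_q(a,a,c)=a$, the choice $w=-1$ bounds $m_q(1,b,1)$, and $m_q(0,1,1)>0$. So $m_q$ is a bridge. For every real $t$,

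$$m_q(a,b,c)|t|^q=\inf_w\Big\{\frac a2|t-w|^q+\frac b2|t+w|^q+c|w|^q\Big\}. \tag{14}$$

Let $(x,y),(x',y'),(x'',y'')\in W_q(B)$ and $u,w\in\mathbb R^n$. Apply (14) at $t=(Bu)_j$ with the trial value $(Bw)_j$. Then apply the three defining inequalities to $u-w$, $u+w$ and $w$. This gives

$$\sum_jm_q(y_j,y_j',y_j'')|(Bu)_j|^q\le\sum_i\Big(\frac{x_i}2|u_i-w_i|^q+\frac{x_i'}2|u_i+w_i|^q+x_i''|w_i|^q\Big).$$

Taking the infimum over $w$ and using (14) again shows that $m_q$ preserves $W_q(B)$. Theorem 3.3 applies. $\square$

The name of the operation comes from

$$m_2(a,b,c)=\frac{2ab+c(a+b)}{a+b+2c},$$

the conductance of a Wheatstone bridge with arms $a,b$ and $b,a$ and central branch $c$.

For polyhedral families the conditions can be read from the inequalities.

**Corollary 3.2.** *Suppose that all members of $\Gamma$ are polyhedral. Then the conditions of Theorems 3.1 and 3.3 are equivalent. They hold exactly when every member is defined, within its orthant, by inequalities $\sum_j\alpha_jx_j\le x_i$ with $\alpha_j\ge0$. The conditions of Theorem 3.2 hold exactly when inequalities $\alpha x_j\le x_i$ with $\alpha\ge0$ suffice.*

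**Proof.** Inequalities of the first kind are preserved by the bridge $\min(b,a+c)$, and a bridge implies a negative order by the proof of Theorem 3.3. Inequalities of the second kind have every order.

Conversely, let $R\in\Gamma$ have an order $p\ne1$. Let $a\in R$ be positive, let $v\in R^*$ satisfy $\langle v,a\rangle=0$, and suppose that $a(1\pm t\xi)\in R$ for small $t$. The power mean of order $p$ of these two points is $a\big(1+\tfrac12(p-1)t^2\xi^2+O(t^4)\big)$. Hence

$$(p-1)\sum_jv_ja_j\xi_j^2\ge0. \tag{15}$$

First take $a$ in the relative interior of $R$, and apply (15) to $\pm v$ for $v\perp R$. It follows that the subspace $\{x/a:x\in\operatorname{span}R\}$ is closed under squaring. It contains $1$, so it is a unital subalgebra of $\mathbb R^k$, and consists of the vectors constant on the blocks of a partition. Thus $\operatorname{span}R$ is defined by equations $x_i=\alpha x_j$ with $\alpha>0$. Eliminating variables, we may assume that $R$ has full dimension.

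Now let $v$ define a facet that is not contained in a coordinate hyperplane, and take $a$ in the relative interior of that facet. Then (15) holds whenever $\sum_jv_ja_j\xi_j=0$. Choosing $\xi$ supported on two coordinates shows that $v$ cannot have two positive entries if $p<1$, and cannot have two negative entries if $p>1$. Both descriptions follow. $\square$

**Example 3.1.** Let $M_\alpha$ be the power mean of order $\alpha$, with $M_0$ the geometric mean. In two or more variables it is convex exactly when $\alpha\ge1$, and concave exactly when $\alpha\le1$ [20]. For $\rho\le1\le r$ and $k,n\ge2$, consider

$$R=\{(x,y)\in\mathbb R_+^k\times\mathbb R_+^n:M_r(x)\le M_\rho(y)\}.$$

In the variables $u=x^p$ and $w=y^p$, the inequality becomes $M_{r/p}(u)\le M_{\rho/p}(w)$ if $p>0$, and the reverse inequality if $p<0$. Hence $R$ has order $p\ne0$ whenever $\rho\le p\le r$. Restricting $u$ or $w$ to constant vectors shows that it has no other orders.

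For $\Gamma=\{R\}$, the conditions of Theorem 3.1 therefore hold exactly when $\rho<0$. Those of Theorem 3.2 hold exactly when $\rho<0$ and $r>1$.

When $\rho<0$, the conditions of Theorem 3.3 hold too. Put $q=1-1/\rho$. By Hölder's inequality, $\{t\le M_\rho(y)\}$ is a cone $W_q(B)$ with $B$ a row. The cone $\{M_r(x)\le t\}$ is an intersection of cones $W_q(B)$ with $B$ a column. Thus $m_q$ preserves both, and consequently preserves $R$. The same arguments show that $\rho<0$ is the exact condition in Theorems 3.1 and 3.3 for the cone $\{t\le M_\rho(y)\}$ alone.

Our last example shows that positivity cannot be removed from Theorem 3.1, even for the dual (D).

**Example 3.2.** Let $\Gamma$ consist of all closed convex cones of order $-1$ in finite dimensional nonnegative orthants that contain a positive vector. We show that no bridge preserves $\Gamma$.

Let $\mathcal S$ be the smallest set of functions on $(0,\infty)^3$ that contains the positive multiples of the coordinates and is closed under addition and under $x\oplus_{-1}y=xy/(x+y)$. Its members are concave, nondecreasing and positively homogeneous.

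Suppose that a bridge $m$ preserves $\Gamma$. For positive triples $\tau^1,\dots,\tau^k$, the closure of

$$\{(\phi(\tau^1),\dots,\phi(\tau^k)):\phi\in\mathcal S\}$$

belongs to $\Gamma$ and contains the three vectors given by the coordinate functions. It therefore contains $(m(\tau^1),\dots,m(\tau^k))$. Approximating on a countable dense set, and using monotonicity and homogeneity, we obtain $\phi_n\in\mathcal S$ converging pointwise to $m$ on $(0,\infty)^3$.

Fix $t,c>0$. Evaluate a formula for $\phi\in\mathcal S$ at $(1,z,c)$, where $\operatorname{Re}z>0$. Every subformula is holomorphic in $z$ and has positive real part. Let $s_\ell(z)$ be the derivative of the formula with respect to the $\ell$th occurrence of $c$, so that $\partial_c\phi(1,z,c)=\sum_\ell s_\ell(z)$. By the chain rule, $s_\ell$ is a positive constant times a product of factors $(y/(x+y))^2$. It has no zeros and is positive for real $z$. The identity

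$$\operatorname{Re}\frac{xy}{x+y}=\Big|\frac y{x+y}\Big|^2\operatorname{Re}x+\Big|\frac x{x+y}\Big|^2\operatorname{Re}y$$

gives, by induction on the formula,

$$c\sum_\ell|s_\ell(z)|\le\operatorname{Re}\phi(1,z,c). \tag{16}$$

Choose an open disc $U$ containing $1$ and $t$, with closure in the right half-plane, and put $N_\ell=\sup_U|s_\ell|$. By the mean value property, $N_\ell$ is at most a constant times the integral of $|s_\ell|$ over a slightly larger disc. Thus (16) and Harnack's inequality give $\sum_\ell N_\ell\le C\phi(1,1,c)$.

Harnack's inequality for the nonnegative harmonic function $\log(N_\ell/|s_\ell|)$ on $U$ gives $s_\ell(t)\le s_\ell(1)^\alpha N_\ell^{1-\alpha}$. Here $C$ and $\alpha\in(0,1)$ depend only on $t$ and $c$. By Hölder's inequality,

$$\partial_c\phi(1,t,c)\le\big(\partial_c\phi(1,1,c)\big)^\alpha\big(C\phi(1,1,c)\big)^{1-\alpha}. \tag{17}$$

The concave functions $\phi_n(1,1,\cdot)$ converge to the constant $1$, so their derivatives tend to zero. By (17), $\partial_c\phi_n(1,t,c)\to0$ for all $t,c>0$. Concavity and monotonicity then show that $m(1,t,c)$ does not depend on $c$. Consequently,

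$$m(0,1,1)\le m(1/t,1,1)=\frac{m(1,t,t)}t=\frac{m(1,t,1)}t\le\frac{C_m}t$$

for every $t>0$. This contradicts $m(0,1,1)>0$.

By Theorem 3.3, some countable $\Gamma$-network has a feasible problem with nonnegative costs and $\operatorname{val}(D)<\operatorname{val}(P)$. By Theorem 3.1, every feasible point of that problem has a zero coordinate.

## 4. Conclusion

We have classified the families of cones of nonnegative vectors for which all networks, with arbitrary positive rescalings and two-variable inequalities, have zero duality gap. With a positive feasible point, nonnegative costs require exactly a negative order. Admissible costs with a feasible dual require, in addition, an order greater than $1$. For nonnegative costs and the Fenchel dual, feasibility alone suffices exactly when a bridge preserves the family. In each case, countable networks already decide the answer for all index sets.

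Two questions remain open. We have not classified the families for admissible costs without a positive feasible point. Also, our networks allow each variable to occur in arbitrarily many constraints, and for that reason the equation $x+y=z$ falls on the negative side of Corollary 3.2. A classification in which every variable occurs in at most two constraints would include ordinary network flows, and appears to need a different method.

## Appendix

**Lemma A.1.** *Let $S\subseteq\mathbb R^k$ be compact, and suppose that any two of its points are joined by a Lipschitz path in $S$. Suppose that there are $\theta\in(0,1)$ and $C>0$ such that, in the Euclidean norm,*

$$\operatorname{dist}\big((1-\theta)u+\theta u',S\big)\le C|u-u'|^3\qquad(u,u'\in S).$$

*Then $S$ is convex.*

**Proof.** Define

$$\omega(\delta)=\sup\{\operatorname{dist}(w,S):u,u'\in S,\ |u-u'|\le\delta,\ w\in[u,u']\},$$

so that $\omega(\delta)\le\delta$. Fix $\kappa$ with $\max(\theta,1-\theta)<\kappa<1$.

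If $|u-u'|\le\delta$, choose $z\in S$ within $C\delta^3$ of $(1-\theta)u+\theta u'$. Every point of $[u,u']$ is within $C\delta^3$ of $[u,z]\cup[z,u']$. For small $\delta$, both of these segments have length at most $\kappa\delta$. Hence

$$\omega(\delta)\le C\delta^3+\omega(\kappa\delta).$$

Iteration gives $\omega(\delta)\le C\delta^3/(1-\kappa^3)$ for small $\delta$. Since $\omega(\delta)\le\delta$, there is $C'$ with $\omega(\delta)\le C'\delta^3$ for all $\delta>0$.

Fix $u,u'\in S$, joined by a path on $[0,1]$ with Lipschitz constant $L$. Among all chains $u=u_0,u_1,\dots,u_N=u'$ in $S$, choose one minimizing $\sum_j\delta_j^2$, where $\delta_j=|u_j-u_{j-1}|$. Sampling the path shows that $\sum_j\delta_j^2\le L^2/N$.

By minimality, each interior point $u_j$ is a nearest point of $S$ to $(u_{j-1}+u_{j+1})/2$. Therefore

$$\sum_{j=1}^{N-1}|u_{j+1}-2u_j+u_{j-1}|\le2C'\sum_{j=1}^{N-1}(\delta_j+\delta_{j+1})^3\le16C'\sum_j\delta_j^3\le16C'L^3N^{-3/2}.$$

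Any two increments of the chain differ by at most this amount. The same bound thus holds for the difference between each increment and their average $(u'-u)/N$. Summing, we obtain

$$\Big|u_j-u-\frac jN(u'-u)\Big|\le16C'L^3N^{-1/2}\qquad(0\le j\le N).$$

Letting $N\to\infty$ shows that $[u,u']\subseteq S$. $\square$

## References

[1] R.T. Rockafellar, Monotropic programming: descent algorithms and duality, in: Nonlinear Programming, Vol. 4, Academic Press, 1981, pp. 327–366.

[2] R.T. Rockafellar, Network Flows and Monotropic Optimization, Wiley, 1984.

[3] R.S. Burachik, S.N. Majeed, Strong duality for generalized monotropic programming in infinite dimensions, J. Math. Anal. Appl. 400 (2013) 541–557.

[4] D.P. Bertsekas, Extended monotropic programming and duality, J. Optim. Theory Appl. 139 (2008) 209–225.

[5] R.I. Boţ, E.R. Csetnek, On a zero duality gap result in extended monotropic programming, J. Optim. Theory Appl. 147 (2010) 473–482.

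[6] J.M. Borwein, R.S. Burachik, L. Yao, Conditions for zero duality gap in convex programming, arXiv:1211.4953.

[7] N. Dinh, M.A. Goberna, M. Volle, Duality for the robust sum of functions, arXiv:1811.02522.

[8] D.T. Luc, M. Volle, Duality for extended infinite monotropic optimization problems, Math. Program. 189 (2021) 409–432.

[9] A. Ghate, Duality in countably infinite monotropic programs, SIAM J. Optim. 27 (2017) 2010–2033.

[10] A. Hantoute, A.Y. Kruger, M.A. López, Strong duality in infinite convex optimization, arXiv:2507.04217.

[11] P. Tseng, Some convex programs without a duality gap, Math. Program. 116 (2009) 553–578.

[12] R.J. Duffin, L.A. Karlovitz, An infinite linear program with a duality gap, Management Sci. 12 (1965) 122–134.

[13] R.J. Duffin, E.L. Peterson, C. Zener, Geometric Programming: Theory and Application, Wiley, 1967.

[14] D. Geiger, Closed systems of functions and predicates, Pacific J. Math. 27 (1968) 95–100.

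[15] P. Jeavons, D. Cohen, M. Gyssens, Closure properties of constraints, J. ACM 44 (1997) 527–548.

[16] T. Ando, Lebesgue-type decomposition of positive operators, Acta Sci. Math. (Szeged) 38 (1976) 253–260.

[17] W.N. Anderson, R.J. Duffin, Series and parallel addition of matrices, J. Math. Anal. Appl. 26 (1969) 576–594.

[18] J. Bergh, J. Löfström, Interpolation Spaces: An Introduction, Springer, 1976.

[19] R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[20] G.H. Hardy, J.E. Littlewood, G. Pólya, Inequalities, second ed., Cambridge University Press, 1952.
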